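# Parity Protection on Arbitrary Alphabets: An Optimal Reduction to Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Kifer proved that an algorithm on $k$ bits protects parity exactly when it is a post-processing of randomized response. For tuples with $N>2$ possible values they obtained one direction only: perturbing each tuple locally protects parity.

We prove a converse for every $N$. Each yes/no decision computed from a parity-protecting algorithm can be reproduced exactly, on every dataset, from one fixed non-interactive local randomizer. If the privacy parameter $\gamma$ is measured by $\sqrt\gamma-1/\sqrt\gamma$, the optimal loss is a factor $\Theta(\sqrt N)$, for all $\gamma$ and uniformly in $k$. Parity protection therefore yields guarantees against attackers with arbitrary priors.

For the privacy definition FRAPP we determine the loss exactly: $\gamma$ becomes $1+(N-1)(\gamma-1)$, and the entire output can be reproduced. The case $N=2$ is the theorem of Lin and Kifer.

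Our main tool is a noncommutative Khintchine inequality that carries a constant term with coefficient exactly one.

## 1 Introduction

A semantic guarantee tells a data curator what an attacker cannot infer. It is most informative when it is complete, meaning that the other protections of the privacy definition follow from it.

Lin and Kifer [15, Theorems 5.5 and 5.7] found such a guarantee for randomized response [17]. An attacker who regards the bits as independent, and is confident enough about some of them, never changes his mind about their more likely parity. Conversely, every algorithm with this property is a post-processing of randomized response.

Most attributes have more than two values. For a domain of size $N$, the same authors showed that FRAPP [1] protects parity, using a cone that contains its row cone. They left open how to measure the quality of such an approximation. The exact converse already fails for two ternary tuples (Example 4.2). How much of local privacy does parity protection capture? Does the answer deteriorate as the dataset grows?

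We measure the gap by the increase in the privacy parameter that makes a converse true. Write
$$\sigma(\gamma)=\sqrt\gamma-1/\sqrt\gamma,$$
so that $\sigma(e^\epsilon)\approx\epsilon$ for small $\epsilon$. We obtain the following results.

- **A converse for every alphabet (Theorem 5.2).** One fixed local randomizer, with a parameter $\Gamma$ satisfying $\sigma(\Gamma)\le450\sqrt N\,\sigma(\gamma)$, reproduces every decision of every algorithm that protects parity with parameter $\gamma$. There is no error term and no dependence on the number of tuples.
- **Optimality (Theorem 5.5).** A factor below $0.3\sqrt N$ is impossible, even with fully interactive local protocols.
- **The exact converse for FRAPP (Theorem 5.4).** The parameter $1+(N-1)(\gamma-1)$ is necessary and sufficient.

Theorem 5.2 applies to algorithms with any number of outputs, but it reproduces one decision at a time. We do not prove that the factor $\sqrt N$ suffices to reproduce a many-valued output all at once.

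Section 2 fixes the setting and outlines the argument, and Section 3 reviews earlier work. Section 4 develops the tools, which Section 5 applies. Proofs are in the appendices.

## 2 A Bird's-Eye View

### 2.1 Basic Concepts

**The data curator** holds a dataset $D=(t_1,\dots,t_k)\in[N]^k$, where $N\ge2$, and releases $\mathcal M(D)$. The algorithm $\mathcal M$ has countable range. The *row* of an output $\omega$ is the function $f_\omega(D)=\Pr[\mathcal M(D)=\omega]$, viewed as a tensor in $(\mathbb R^N)^{\otimes k}$. The *row cone* of a class of algorithms consists of the nonnegative multiples of rows obtainable from the class by post-processing and random choice. We write $e_a$ for coordinate vectors and $\mathbf 1$ for all-ones vectors and tensors.

**The attacker** is Bayesian and knows $\mathcal M$. The following is the guarantee that [15] extracts from randomized response and FRAPP.

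**Definition 2.1 (Parity protection).** Let $\gamma>1$. Consider an attacker who believes that the tuples are independent, and that $t_i$ equals $a_i$ with probability $q_i$ and $b_i\ne a_i$ otherwise. Let $J$ be a set of indices on which $q_i\ge\gamma/(1+\gamma)$. A priori, the number of $i\in J$ with $t_i=b_i$ is more likely even than odd. We say that $\mathcal M$ *$\gamma$-protects parity* if, for every such attacker and set $J$, even remains at least as likely as odd after every output.

**A $\Gamma$-local randomizer** is a channel $R$ on $[N]$ with $R(z\mid a)\le\Gamma R(z\mid b)$ for all $z,a,b$. The algorithm $R^{\otimes k}$ applies it independently to each tuple. The class $\Gamma$-FRAPP consists of those $R^{\otimes k}$ for which the output alphabet of $R$ is again $[N]$.

**The goal** is to compare parity-protecting algorithms with local randomizers in the following sense.

**Definition 2.2.** An algorithm $\mathcal M'$ *reproduces the decisions of* $\mathcal M$ if for every $\psi:\operatorname{range}(\mathcal M)\to[0,1]$ there is an $h:\operatorname{range}(\mathcal M')\to[0,1]$ such that
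$$\mathbb E\,\psi(\mathcal M(D))=\mathbb E\,h(\mathcal M'(D))\qquad\text{for all }D.$$

When $\mathcal M$ has two outputs, this says precisely that $\mathcal M$ is a post-processing of $\mathcal M'$.

### 2.2 Overview

The argument of [15] inverts the transition matrix of each tuple. On a larger alphabet this costs a factor $N-1$. No linear inversion that preserves positivity tuple by tuple does better (Appendix F, Step 3).

To reach $\sqrt N$ we treat the tuples jointly. A decision of a parity-protecting algorithm defines a bounded polynomial that is affine in the variables of each tuple. We substitute generators of a free product of groups for these variables. After each variable is scaled by $1/(2\sqrt N)$, the resulting operator is still a contraction.

We then replace the generators by random signs, one tuple at a time. This costs a constant factor in each variable and nothing in the constant term. The second point is essential, because a loss in the constant term would be raised to the power $k$.

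## 3 Related Work

### 3.1 Comparing Local Algorithms

Kairouz, Oh and Viswanath [13] showed that randomized response dominates all interactive private protocols when each party holds one bit. For a single tuple, extremal local randomizers are studied in [12, 2], and post-processing relations among standard randomizers in [8]. The simulations between local models in [14, 11] assume independent samples and change the number of participants.

These works start from algorithms that are already local. We assume only a semantic guarantee, and we know of no earlier converse to it for $N\ge3$. Our randomizers are assembled from familiar parts: one-bit hashing, as in Bassily and Smith [6], and random subsets, as in Ye and Barg [18].

### 3.2 Tensor Products

The cones $K_\gamma$ and $L_\gamma$ of Section 4.1 are the maximal and minimal tensor powers of one cone. Aubrun, Lami, Palazuelos and Plávala [3] proved that these two products of proper cones differ unless a factor is simplicial. Aubrun and Müller-Hermes study inclusions between such powers in [4], and determine the growth rate of the corresponding tensor norms in [5]. Our lower bound adapts their random-tensor argument.

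An inclusion of cones would give only $h\ge0$ in Definition 2.2. Such an $h$ may be very large, so it describes no algorithm and does not transfer error probabilities. Our main theorem gives the two-sided bound $0\le h\le1$.

### 3.3 Khintchine Inequalities

The noncommutative Khintchine inequality in $L_1$ is due to Lust-Piquard and Pisier [16], and its counterpart for free generators to Haagerup and Pisier [10]. Together they give Theorem 4.3 for $A=0$, up to the value of the constant. We borrow the splitting of generators used in [10] and the iterated truncation of Haagerup and Musat [9]. What we add is an arbitrary constant term at no loss.

## 4 The Parity Cone and Bounded Rounding

### 4.1 The Parity Cone

Let $W_\gamma\subseteq\mathbb R^N$ be the convex cone generated by the vectors $\gamma e_a-e_b$ with $a\ne b$. It contains every $e_a$, because
$$(\gamma^2-1)e_a=\gamma(\gamma e_a-e_b)+(\gamma e_b-e_a).$$
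Define
$$C_\gamma=\{v\in\mathbb R^N:\ 0\le v_b\le\gamma v_a\text{ for all }a,b\},$$
$$K_\gamma=\{f:\ \langle f,w_1\otimes\dots\otimes w_k\rangle\ge0\text{ for all }w_1,\dots,w_k\in W_\gamma\}.$$
The cone $K_\gamma$ is the Kronecker approximation cone of [15]. Let $L_\gamma\subseteq K_\gamma$ be the convex cone generated by the products $v_1\otimes\dots\otimes v_k$ with $v_i\in C_\gamma$. All these cones are polyhedral, hence closed.

The rows of $\gamma$-FRAPP lie in $L_\gamma$. So do those of any interactive local protocol with a $(\ln\gamma)$-differentially private transcript, since the probability of a transcript factors over the participants.

The next lemma is essentially contained in [15].

**Lemma 4.1.** *An algorithm $\gamma$-protects parity if and only if all its rows lie in $K_\gamma$. In particular, post-processing preserves parity protection.*

*Proof.* See Appendix A. ∎

**Example 4.2.** Let $N=3$, $k=2$ and $\gamma=2$. Consider the algorithm that reports whether $t_1=t_2$, truthfully with probability $5/9$. Its rows are $\frac12(\mathbf 1\pm S/9)$, where $S$ is $1$ on the diagonal and $-1$ elsewhere. On a product of two generators of $W_2$, the tensor $\mathbf 1$ has value $1$ and $S$ has absolute value at most $9$. So the algorithm protects parity.

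Suppose that $\mathbf 1+S/9=\sum_jc_jv_j\otimes v_j'$ with $c_j\ge0$, where $v_j,v_j'\in C_2$ have mean $1$. Then $\sum_jc_j\le1$. Project both factors onto the vectors of mean zero and take the trace. The left side gives $4/9$. The right side gives at most $3/8$, since $\|v-\mathbf 1\|_2^2\le3/8$ for these vectors by (7) in Appendix G. Thus this row is outside $L_2$.

### 4.2 A Khintchine Inequality with a Constant Term

Let $\mathbb G$ be the free product of $n$ groups of order two. Its elements are the words in the letters $1,\dots,n$ with no two adjacent letters equal. Let $\lambda_x$ be left multiplication by the letter $x$ on $\ell_2(\mathbb G)$, and put $\lambda_0=1$. These self-adjoint unitaries generate a von Neumann algebra $\mathcal L$, whose canonical trace satisfies $\tau(\lambda_x\lambda_y)=\delta_{xy}$ for $0\le x,y\le n$.

We write $\tau$ for every tracial state, including product traces, and $\|Y\|_1=\tau(|Y|)$. Sign vectors $z$ are uniformly distributed unless stated otherwise.

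**Theorem 4.3.** *Let $\mathcal A$ be a von Neumann algebra with a faithful normal tracial state. For self-adjoint $A,B_1,\dots,B_n\in\mathcal A$,*
$$\Big\|A\otimes1+\frac1{22}\sum_{x=1}^nB_x\otimes\lambda_x\Big\|_1\le\mathbb E_{z\in\{\pm1\}^n}\Big\|A+\sum_{x=1}^nz_xB_x\Big\|_1 .$$

*Proof.* See Appendix B. ∎

Since no constant multiplies the right side, the inequality can be iterated any number of times. This gives a statement that involves no operators. For $x\in\{0,\dots,n\}^k$, let $|x|$ be the number of nonzero entries.

**Theorem 4.4 (Bounded rounding).** *Let $G:\{0,\dots,n\}^k\to\mathbb R$ satisfy*
$$\big|\langle G,(e_0\pm e_{x_1})\otimes\dots\otimes(e_0\pm e_{x_k})\rangle\big|\le1$$
*for all $x_1,\dots,x_k\in[n]$ and all choices of signs. Then there is an $h:(\{\pm1\}^n)^k\to[-1,1]$ such that, with the convention $z_{i,0}=1$,*
$$\mathbb E\Big[h(z)\prod_{i=1}^kz_{i,x_i}\Big]=(44\sqrt n)^{-|x|}\,G(x)\qquad\text{for all }x\in\{0,\dots,n\}^k.$$

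*Proof.* See Appendix C. ∎

## 5 Applications

### 5.1 Randomized Response

**Definition 5.1 (Hashed randomized response).** Let $0<\eta<1$. On input $a\in[N]$, the randomizer $R_\eta$ outputs $z\in\{\pm1\}^N$ with probability $2^{-N}(1+\eta z_a)$.

Equivalently, each individual publishes a random function $[N]\to\{\pm1\}$ and reports its value at her tuple by ordinary randomized response, truthfully with probability $(1+\eta)/2$. This randomizer is $\frac{1+\eta}{1-\eta}$-local.

**Theorem 5.2 (Main theorem).** *For every $N\ge2$ and $\gamma>1$ there is a $\Gamma$-local randomizer $R$ with*
$$\sigma(\Gamma)\le450\sqrt N\,\sigma(\gamma)$$
*such that, for every $k$, the algorithm $R^{\otimes k}$ reproduces the decisions of every algorithm on $[N]^k$ that $\gamma$-protects parity.*

*Moreover, whenever $\eta=44\sqrt N(\gamma-1)<1$, the algorithm $R_\eta^{\otimes k}$ reproduces these decisions.*

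*Proof.* See Appendix D. ∎

The hypothesis concerns only attackers with independent, two-valued beliefs about each tuple. The conclusion concerns all attackers.

**Corollary 5.3.** *Let $\mathcal M$, with any number of outputs, $\gamma$-protect parity, and let $R$ be as in Theorem 5.2.*

1. *For any two priors on datasets, the two output distributions of $\mathcal M$ arise from those of $R^{\otimes k}$ by a common post-processing. In particular, every bound on total variation or relative entropy, and every $(\epsilon,\delta)$-indistinguishability guarantee, passes from $R^{\otimes k}$ to $\mathcal M$.*
2. *For any secret $S$ jointly distributed with $D$, mutual information satisfies $I(S;\mathcal M(D))\le I(S;R^{\otimes k}(D))$.*
3. *For any prior, every posterior produced by $\mathcal M$ is a mixture of posteriors produced by $R^{\otimes k}$.*

*Proof.* See Appendix E. ∎

Part 3 is the kind of information a row cone records. Parts 1 and 2 also cover guarantees that hold on average or with high probability. As noted in [15, Section 6], the row cone captures only guarantees that always hold.

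### 5.2 FRAPP

FRAPP uses one square transition matrix for all tuples. Under this restriction the loss is linear in $N$, and its value can be found exactly.

**Theorem 5.4.** *Let $\Gamma^*=1+(N-1)(\gamma-1)$. Let $Q$ be the $N\times N$ transition matrix whose off-diagonal entries are all equal and whose diagonal entries are $\Gamma^*$ times as large.*

1. *Every algorithm on $[N]^k$ that $\gamma$-protects parity is a post-processing of $Q^{\otimes k}$.*
2. *If $1\le\Gamma<\Gamma^*$, then for some $k$ there is an algorithm that $\gamma$-protects parity and has a row outside the row cone of $\Gamma$-FRAPP.*

*Proof.* See Appendix F. ∎

For $N=2$ we have $\Gamma^*=\gamma$, and Part 1 together with Lemma 4.1 is the characterization of [15].

### 5.3 Optimality

The order of the loss in Theorem 5.2 cannot be improved by other randomizers, shared randomness or interaction, since all of these produce rows in $L_\Gamma$.

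**Theorem 5.5.** *If $\Gamma\ge1$ and $\sigma(\Gamma)<0.3\sqrt N\,\sigma(\gamma)$, then for some $k$ there is a two-output algorithm that $\gamma$-protects parity and has a row outside $L_\Gamma$.*

*Proof.* See Appendix G. ∎

## 6 Conclusions

On an alphabet of size $N$, parity protection characterizes the decisions available under local privacy up to a factor $\Theta(\sqrt N)$ in $\sigma$, however large the dataset is. Relative to FRAPP, the loss in $\gamma-1$ is exactly $N-1$.

Two questions remain. One is the best constant between $0.3$ and $450$. The other is whether a factor $O(\sqrt N)$ suffices to reproduce an arbitrary output with a single post-processing. Theorem 5.2 settles this for two outputs, and Theorem 5.4 gives the general case with a linear loss.

## A Proof of Lemma 4.1

For an attacker and a set $J$ as in Definition 2.1,
$$\Pr[\text{even},\,\omega]-\Pr[\text{odd},\,\omega]=\langle f_\omega,w_1\otimes\dots\otimes w_k\rangle,$$
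where $w_i=q_ie_{a_i}-(1-q_i)e_{b_i}$ for $i\in J$, and $w_i=q_ie_{a_i}+(1-q_i)e_{b_i}$ otherwise. Every $w_i$ lies in $W_\gamma$, so rows in $K_\gamma$ protect parity.

Conversely, take $J=[k]$ and all $q_i=\gamma/(1+\gamma)$. Then the $w_i$ run through positive multiples of the generators of $W_\gamma$, so parity protection gives $f_\omega\in K_\gamma$.

Finally, post-processing replaces rows by nonnegative combinations of rows, and $K_\gamma$ is a closed convex cone. ∎

## B Proof of Theorem 4.3

We need two intermediate results. The first follows the truncation scheme of [9], while keeping track of second moments in the operator order.

**Lemma B.1.** *Let $\beta_1,\dots,\beta_n\in\mathcal A$ and $c>0$ satisfy $\sum_x\beta_x^*\beta_x\preceq c^2$ and $\sum_x\beta_x\beta_x^*\preceq c^2$. There is an odd function $\tilde\beta:\{\pm1\}^n\to\mathcal A$ with*
$$\|\tilde\beta(z)\|\le\sqrt3\,c,\qquad \mathbb E[z_x\tilde\beta]=\beta_x,\qquad \mathbb E[\tilde\beta^*\tilde\beta]\preceq4\sum_x\beta_x^*\beta_x .$$
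*It can be taken self-adjoint if the $\beta_x$ are self-adjoint.*

*Proof.* Suppose first that the $\beta_x$ are self-adjoint. Put $\Sigma=\sum_x\beta_x^2$ and $Z=\sum_xz_x\beta_x$. Using $(T+T^*)^2\preceq2(TT^*+T^*T)$, we get
$$\mathbb EZ^4=\Sigma^2+\sum_{x<y}(\beta_x\beta_y+\beta_y\beta_x)^2\preceq\Sigma^2+2\sum_x\beta_x\Sigma\beta_x\preceq3c^2\Sigma .$$

Let $Z_0$ be obtained by clipping the spectrum of $Z$ to $[-m,m]$, where $m=\sqrt3c/2$. It is odd in $z$, and $\mathbb EZ_0^2\preceq\Sigma$. Since $(|y|-m)_+\le y^2/(4m)$ for real $y$,
$$\mathbb E(Z-Z_0)^2\preceq\frac{\mathbb EZ^4}{16m^2}\preceq\frac\Sigma4 .$$
By Bessel's inequality, the residual coefficients $\beta_x'=\beta_x-\mathbb E[z_xZ_0]$ satisfy $\sum_x\beta_x'^2\preceq\Sigma/4$.

Repeat the construction with $\beta_x'$ and $c/2$, and continue in this way. We obtain odd functions $Z_j$ with $\|Z_j\|\le2^{-j}m$ and $\mathbb EZ_j^2\preceq4^{-j}\Sigma$. Put $\tilde\beta=\sum_{j\ge0}Z_j$. Its norm is at most $2m$, and its first moments telescope to $\beta_x$. For every vector $\xi$, Minkowski's inequality gives
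$$(\mathbb E\|\tilde\beta\xi\|^2)^{1/2}\le2\langle\xi,\Sigma\xi\rangle^{1/2},$$
which is the third property.

In general, apply this case to $\begin{pmatrix}0&\beta_x\\\beta_x^*&0\end{pmatrix}$, and let $\tilde\beta$ be the upper right entry of the result. The lower right entry of the square of that result dominates $\tilde\beta^*\tilde\beta$, so all three properties follow. ∎

**Notation.** Let $\mu_x$ be right multiplication by $x$ on $\ell_2(\mathbb G)$. It is self-adjoint and commutes with $\mathcal L$. Let $r_x$ append $x$ to words that do not end in $x$, and send other words to zero. Define $\ell_x$ in the same way at the left end. Since $r_xr_x^*$ projects onto the words ending in $x$, and $\ell_x\ell_x^*$ onto those beginning with $x$,
$$\mu_x=r_x+r_x^*,\qquad \lambda_x=\ell_x+\ell_x^*,\qquad \sum_xr_xr_x^*\preceq1,\qquad\sum_x\ell_x\ell_x^*\preceq1. \tag{1}$$

Let $\mathcal A$ act on a Hilbert space $\mathcal H$. The operators in (1) act on the second factor of $\mathcal H\otimes\ell_2(\mathbb G)$. Let $\iota\xi=\xi\otimes\delta_\emptyset$, where $\emptyset$ is the empty word. For $X\in\mathcal A\bar\otimes\mathcal L$, define the Fourier coefficients
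$$X_0=\iota^*X\iota,\qquad X_x=\iota^*\mu_xX\iota\quad(1\le x\le n).$$
They lie in $\mathcal A$ and are self-adjoint when $X$ is. They satisfy $\tau((B\otimes\lambda_x)X)=\tau(BX_x)$ for $B\in\mathcal A$ and $0\le x\le n$. The isometries $\mu_x\iota$ have orthogonal ranges, so
$$\sum_{x=1}^n\|\iota^*\mu_x\zeta\|^2\le\|\zeta\|^2\qquad\text{for all }\zeta. \tag{2}$$

**Lemma B.2.** *Let $F\in\mathcal A\bar\otimes\mathcal L$ satisfy $0\preceq F\preceq2$. There is a function $\tilde F:\{\pm1\}^n\to\mathcal A$ with*
$$0\preceq\tilde F(z)\preceq40,\qquad\mathbb E\tilde F\preceq5F_0,\qquad\mathbb E[z_x\tilde F]=F_x\quad(1\le x\le n).$$

*Proof.* Put $T=F^{1/2}\iota$, so that $T^*T=F_0$ and $\|T\|\le\sqrt2$. Let $T=UF_0^{1/2}$ be the polar decomposition, and set
$$\beta_x=U^*r_x^*T.$$
The operators $T$, $U$ and $r_x$ intertwine the actions of the commutant of $\mathcal A$. Hence $\beta_x\in\mathcal A$.

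Since $\mu_x$ commutes with $F^{1/2}$, the relations (1) give
$$F_x=T^*\mu_xT=F_0^{1/2}\beta_x+\beta_x^*F_0^{1/2},\qquad\sum_x\beta_x^*\beta_x\preceq T^*T=F_0 .$$

We also need a bound with the factors in the other order. The same commutation gives
$$T^*r_x=T^*\mu_x-T^*r_x^*=\iota^*\mu_xF^{1/2}-T^*r_x^* .$$
Apply this identity to $U\xi$. Bounding the first term by (2) and the second by (1), we find
$$\Big(\sum_x\|\beta_x^*\xi\|^2\Big)^{1/2}\le\|F^{1/2}U\xi\|+\|T\|\,\|U\xi\|\le2\sqrt2\,\|\xi\| .$$

Thus Lemma B.1 applies with $c^2=8$. Define
$$\tilde F=(F_0^{1/2}+\tilde\beta)^*(F_0^{1/2}+\tilde\beta).$$
It is positive, with norm at most $(\sqrt2+\sqrt{24})^2<40$. Because $\tilde\beta$ is odd and $\tilde\beta^*\tilde\beta$ is even, we have $\mathbb E\tilde F=F_0+\mathbb E[\tilde\beta^*\tilde\beta]\preceq5F_0$ and $\mathbb E[z_x\tilde F]=F_x$. ∎

*Proof of Theorem 4.3.* By duality, it suffices to show that every self-adjoint contraction $X\in\mathcal A\bar\otimes\mathcal L$ satisfies
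$$\tau(AX_0)+\frac1{22}\sum_{x=1}^n\tau(B_xX_x)\le\mathbb E\Big\|A+\sum_xz_xB_x\Big\|_1. \tag{3}$$

**Step 1: Compare $X$ with the sign of $A$.** Let $V\in\mathcal A$ be a self-adjoint unitary with $AV=|A|$. Put $Y=(V\otimes1)X$, and write $Y=1-F-iH$ with $F$ and $H$ self-adjoint. Since $Y$ is a contraction,
$$(1-F)^2+H^2=\tfrac12(Y^*Y+YY^*)\preceq1 .$$
Consequently $0\preceq F\preceq2$, $H^2\preceq1$ and $H^2\preceq2F$. The number $\tau(AX_0)=\tau(|A|Y_0)$ is real, so
$$\tau(AX_0)=\tau\big(|A|(1-F_0)\big). \tag{4}$$

**Step 2: Round $F$ and $H$.** Take $\tilde F$ from Lemma B.2. By (2), $\sum_{x\ge1}H_x^2\preceq\iota^*H^2\iota$, and the right side is at most both $1$ and $2F_0$. Lemma B.1 therefore gives an odd self-adjoint $\tilde H$ with
$$\|\tilde H\|\le\sqrt3,\qquad\mathbb E[z_x\tilde H]=H_x,\qquad\mathbb E\tilde H^2\preceq8F_0 .$$
Define
$$\tilde Y=1-\frac1{22}\Big(\tilde F+\frac{\tilde H^2}2+i\tilde H\Big)=\frac{10}{11}\Big(1-\frac{\tilde F}{20}\Big)+\frac1{11}\Big(1-\frac{\tilde H^2}4-\frac{i\tilde H}2\Big).$$
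The first bracket on the right is a contraction because $0\preceq\tilde F\preceq40$. So is the second, because $|1-y^2-iy|^2=1-y^2+y^4\le1$ for $y\in[-1,1]$. Hence $\|\tilde Y(z)\|\le1$.

Since $\tilde H$ is odd, $\mathbb E\tilde Y$ is self-adjoint, and
$$\mathbb E\tilde Y\succeq1-\tfrac9{22}F_0\succeq1-F_0,\qquad \mathbb E[z_x\tilde Y]=-\tfrac1{22}(F_x+iH_x)=\tfrac1{22}VX_x .$$

**Step 3: Use $V\tilde Y$ as a test operator.** It is a contraction, so
$$\mathbb E\Big\|A+\sum_xz_xB_x\Big\|_1\ge\operatorname{Re}\,\mathbb E\,\tau\Big(\Big(A+\sum_xz_xB_x\Big)V\tilde Y\Big)=\tau\big(|A|\,\mathbb E\tilde Y\big)+\frac1{22}\sum_x\tau(B_xX_x).$$
By Step 2 and (4), the first term on the right is at least $\tau(AX_0)$. This proves (3). ∎

## C Proof of Theorem 4.4

**Step 1: One substitution preserves positivity.** Suppose that self-adjoint operators satisfy $A\pm B_x\succeq0$ for all $x\in[n]$. We claim that
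$$A\otimes1+\frac1{2\sqrt n}\sum_xB_x\otimes\lambda_x\succeq0. \tag{5}$$

Let $A$ and $B_x$ act on the first tensor factor. Add the quadratic form of $A+B_x$ at $\xi+\zeta$ to that of $A-B_x$ at $\xi-\zeta$. This gives
$$-2\operatorname{Re}\langle\xi,B_x\zeta\rangle\le\langle\xi,A\xi\rangle+\langle\zeta,A\zeta\rangle .$$
Apply this to the pair $n^{-1/4}\xi$ and $n^{1/4}\ell_x^*\xi$, and sum over $x$. By (1),
$$-\sum_x\langle\xi,(B_x\otimes\lambda_x)\xi\rangle\le\sqrt n\,\langle\xi,A\xi\rangle+\sqrt n\sum_x\langle\ell_x^*\xi,A\ell_x^*\xi\rangle\le2\sqrt n\,\langle\xi,A\xi\rangle ,$$
which is (5).

**Step 2: $G$ becomes a contraction.** For $\Phi:\{0,\dots,n\}^k\to\mathbb R$, put
$$\widehat\Phi=\sum_x(2\sqrt n)^{-|x|}\,\Phi(x)\,\lambda_{x_1}\otimes\dots\otimes\lambda_{x_k}.$$
If $\Phi$ is nonnegative on all products of vectors $e_0\pm e_y$ with $y\in[n]$, then $\widehat\Phi\succeq0$. We prove this by induction on $k$, the case $k=0$ being trivial. The slices in the last index are such that each $\Phi(\cdot,0)\pm\Phi(\cdot,y)$ satisfies the hypothesis for $k-1$. Their operators are therefore positive, and (5) completes the step.

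Taking $\Phi=e_0^{\otimes k}\pm G$ gives $\|\widehat G\|\le1$.

**Step 3: Duality.** For real coefficients $p(x)$, let
$$P(z)=\sum_xp(x)\prod_iz_{i,x_i},\qquad P^\sharp=\sum_x22^{-|x|}p(x)\,\lambda_{x_1}\otimes\dots\otimes\lambda_{x_k}.$$
Apply Theorem 4.3 to the last factor, with $\mathcal A=\mathcal L^{\bar\otimes(k-1)}$. For each fixed $z_k$, apply it to the preceding factor, and continue through all $k$ factors. The result is $\|P^\sharp\|_1\le\mathbb E|P(z)|$. Therefore
$$\Big|\sum_x(44\sqrt n)^{-|x|}p(x)G(x)\Big|=|\tau(P^\sharp\widehat G)|\le\mathbb E|P(z)| .$$

The sum on the left is thus a linear functional of norm at most $1$ on a subspace of $L_1\big((\{\pm1\}^n)^k\big)$. By the Hahn–Banach theorem it has the form $P\mapsto\mathbb E[hP]$ with $|h|\le1$. Taking $P$ to be a monomial gives the theorem. ∎

## D Proof of Theorem 5.2

Write $\theta=\gamma-1$, so that $\theta=\sqrt\gamma\,\sigma(\gamma)$. Let $\mathcal M$ $\gamma$-protect parity, fix $\psi$, and put $g(D)=2\,\mathbb E\,\psi(\mathcal M(D))-1$. It suffices to express $g(D)$ as the expectation of a $[-1,1]$-valued function of $R^{\otimes k}(D)$.

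**Step 1: Verify the hypothesis of Theorem 4.4.** By Lemma 4.1, $\mathbf 1\pm g\in K_\gamma$. Hence $|\langle g,w_1\otimes\dots\otimes w_k\rangle|\le1$ whenever each $w_i\in W_\gamma$ has coordinate sum $1$.

Let $u=\mathbf 1/N\in\mathbb R^N$. Put $d_0=u$ and $d_a=(e_a-u)/\theta$ for $a\in[N]$. The vectors
$$d_0-d_a=\frac{\gamma u-e_a}\theta,\qquad d_0+d_a=\frac{\gamma e_a-u}{\gamma\theta}+\frac\theta\gamma\,u$$
lie in $W_\gamma$ and have coordinate sum $1$.

Fix subsets $S_1,\dots,S_k\subseteq[N]$, each of size $n$. Theorem 4.4 now applies to
$$G(x)=\langle g,d_{x_1}\otimes\dots\otimes d_{x_k}\rangle,\qquad x_i\in\{0\}\cup S_i,$$
and yields a function $h_S$ with values in $[-1,1]$. Suppose that $c_i\in S_i$, and that the vectors $z_i\in\{\pm1\}^{S_i}$ are drawn independently with probabilities $2^{-n}(1+\eta z_{i,c_i})$. Expanding the product of these probabilities gives
$$\mathbb E\,h_S(z)=\Big\langle g,\ \bigotimes_{i=1}^k\Big(u+\frac{\eta}{44\sqrt n\,\theta}(e_{c_i}-u)\Big)\Big\rangle. \tag{6}$$

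**Step 2: Small $\theta$.** Take $S_i=[N]$, $c_i=t_i$ and $\eta=44\sqrt N\theta$. The right side of (6) is $g(D)$. This proves the assertion about $R_\eta$.

If $\theta\le1/(88\sqrt N)$, then $\eta\le1/2$, and $\Gamma=(1+\eta)/(1-\eta)$ satisfies
$$\sigma(\Gamma)=\frac{2\eta}{\sqrt{1-\eta^2}}\le102\sqrt N\,\theta\le103\sqrt N\,\sigma(\gamma).$$

**Step 3: The range $1/(88\sqrt N)<\theta\le1/176$.** Let $n=\lfloor(176\theta)^{-2}\rfloor$ and $\eta=88\sqrt n\,\theta$. Then $1\le n<N$ and $\eta\le1/2$. On input $a$, the randomizer $R$ does the following.

1. With probability $1/2$ it sets $c=a$. Otherwise it draws $c$ uniformly from $[N]$.
2. It draws a uniformly random $n$-element set $S\subseteq[N]$ containing $c$.
3. It draws $z\in\{\pm1\}^S$ with probability $2^{-n}(1+\eta z_c)$, and outputs $(S,z)$.

Apply $h_S$ for the reported sets to the reported signs. Conditionally on all $c_i$ and $S_i$, equation (6) gives the expectation $\langle g,\bigotimes_i(2e_{c_i}-u)\rangle$. The $c_i$ are independent and $\mathbb E[2e_{c_i}-u]=e_{t_i}$, so the unconditional expectation is $g(D)$.

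Up to a factor independent of $a$, the probability $R(S,z\mid a)$ equals
$$\frac1N\sum_{c\in S}(1+\eta z_c)+\sum_{c\in S\cap\{a\}}(1+\eta z_c).$$
The first term does not depend on $a$ and is at least $n/(2N)$. The second lies in $[0,3/2]$. So $R$ is $\Gamma$-local with $\Gamma=1+3N/n$. Since $n\ge\frac12(176\theta)^{-2}$,
$$\sigma(\Gamma)\le\sqrt{\Gamma-1}\le176\sqrt{6N}\,\theta\le450\sqrt N\,\sigma(\gamma).$$

**Step 4: The range $\theta>1/176$.** Use the randomizer $Q$ of Theorem 5.4(1), whose proof does not depend on this appendix. Here
$$\sigma(\Gamma^*)^2\le\Gamma^*-1\le N\theta=N\,\frac\gamma\theta\,\sigma(\gamma)^2\le177N\sigma(\gamma)^2 .$$

In all three ranges, $R$ depends only on $N$ and $\gamma$. ∎

## E Proof of Corollary 5.3

We use Blackwell's theorem for two hypotheses [7]: if every randomized test based on one experiment is matched, under both hypotheses, by a test based on a second experiment, then the first experiment is a post-processing of the second. Theorem 5.2 matches every test on every dataset, and hence under any two priors. This proves Part 1.

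For any output $Y$, the quantity $I(S;Y)$ is the average over $s$ of the relative entropy between the law of $Y$ given $S=s$ and the law of $Y$. Apply Part 1 to the conditional and unconditional laws of $D$. This proves Part 2.

For Part 3, let $\psi$ be the indicator of an output $\omega$. Then $f_\omega(D)=\sum_zh(z)R^{\otimes k}(z\mid D)$ with $h\ge0$. Multiply by the prior and normalize. ∎

## F Proof of Theorem 5.4

**Step 1: Sufficiency.** We have
$$Q=\frac{\mathbf 1\mathbf 1^T+(\Gamma^*-1)I}{\Gamma^*+N-1},\qquad\Gamma^*+N-2=(N-1)\gamma.$$
Column $a$ of $Q^{-1}$ is therefore
$$\frac{(\Gamma^*+N-1)e_a-\mathbf 1}{\Gamma^*-1}=\frac1{\Gamma^*-1}\sum_{b\ne a}(\gamma e_a-e_b).$$
It lies in $W_\gamma$ and has coordinate sum $1$.

Let $M$ be the matrix whose rows are the $f_\omega$. By Lemma 4.1, $M(Q^{-1})^{\otimes k}$ has nonnegative entries, and its columns sum to $1$. It is the required post-processing.

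**Step 2: Reduction to one matrix.** Suppose that, for every $k$, all rows of algorithms that $\gamma$-protect parity lie in the row cone of $\Gamma$-FRAPP. Let $v^1,\dots,v^m$ be probability vectors generating $C_\gamma$. For $k=mn$, consider
$$f=(v^1)^{\otimes n}\otimes\dots\otimes(v^m)^{\otimes n}\in K_\gamma .$$
Since $\mathbf 1$ is interior to $K_\gamma$, the tensors $cf$ and $\mathbf 1-cf$ are the rows of a parity-protecting algorithm for small $c>0$. Hence $f=\mathbb E[y_1\otimes\dots\otimes y_k]$, where in each realization all the $y_i$ are rows of a single $\Gamma$-local $N\times N$ matrix, normalized to have sum $1$.

Sum out all but one or two coordinates. For distinct indices $i,i'$ in the $j$th group, this gives $\mathbb Ey_i=v^j$ and $\mathbb E[y_i\otimes y_{i'}]=v^j\otimes v^j$. The group average $\bar y_j$ thus satisfies $\mathbb E\|\bar y_j-v^j\|_2^2\le1/n$. In some realization, every $v^j$ is therefore within $\sqrt{m/n}$ of the convex hull of the same $N$ probability vectors in $C_\Gamma$.

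Let $n\to\infty$. By compactness there are probability vectors $q^1,\dots,q^N\in C_\Gamma$ whose nonnegative span contains $C_\gamma$. They form a basis, since $C_\gamma$ has nonempty interior. The dual basis gives
$$I=\sum_jq^j\varphi_j^T,$$
where each $\varphi_j$ is nonzero and nonnegative on $C_\gamma$.

**Step 3: Such a decomposition, with any number of terms, forces $\Gamma\ge\Gamma^*$.** Suppose $\Gamma<\Gamma^*$, and let $T=\mathbf 1\mathbf 1^T-I$. For nonzero $q\in C_\Gamma$ with least entry $q_{\min}>0$,
$$\frac{(Tq)_a}{(Tq)_b}=1+\frac{q_b-q_a}{\sum_{c\ne b}q_c}\le1+\frac{(\Gamma-1)q_{\min}}{(N-1)q_{\min}}<\gamma .$$
Thus each $Tq^j$ is interior to $C_\gamma$, and $\langle\varphi_j,Tq^j\rangle>0$. But these numbers sum to $\operatorname{tr}T=0$, a contradiction. ∎

## G Proof of Theorem 5.5

Put $\rho=(\gamma-1)/(\gamma+1)$ and let $S:[N]^k\to\{\pm1\}$. On a product of generators of $W_\gamma$, the tensor $\mathbf 1$ has value $(\gamma-1)^k$, while $S$ has absolute value at most $(\gamma+1)^k$. Hence $\frac12(\mathbf 1\pm\rho^kS)$ are the rows of an algorithm that $\gamma$-protects parity.

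Suppose that all these rows lie in $L_\Gamma$, for every $k$ and $S$. We show that $\sigma(\Gamma)\ge0.3\sqrt N\,\sigma(\gamma)$. The case $k=1$ already gives $\Gamma\ge\gamma$.

**Step 1: Norms of local rows.** Let $v\in C_\Gamma$ have mean $1$ and least entry $m$. Its largest entry is at most $N\Gamma/(\Gamma+N-1)$. The variance of its entries is at most $(\Gamma m-1)(1-m)\le(\Gamma-1)^2/(4\Gamma)$. Therefore
$$\|v\|_2\le\alpha:=N\sqrt{\frac{\Gamma}{\Gamma+N-1}},\qquad\|v-\mathbf 1\|_2\le\alpha':=\frac{\sqrt N\,\sigma(\Gamma)}2. \tag{7}$$

**Step 2: A random tensor.** Choose $S$ uniformly at random. Let $\nu(S)$ be the maximum of $\langle S,y_1\otimes\dots\otimes y_k\rangle$ over Euclidean unit vectors $y_i$.

The unit sphere has a $\frac1{2k}$-net of size at most $(1+4k)^N$, and $\nu(S)$ is at most twice the maximum over products of net points. Each of these inner products is subgaussian with variance parameter $1$. It follows that
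$$\mathbb E\,\nu(S)\le2\sqrt{2Nk\ln(1+4k)} .$$

Write $\mathbf 1+\rho^kS=\sum_jc_j\bigotimes_iv_{ji}$, with $c_j\ge0$ and $v_{ji}\in C_\Gamma$ of mean $1$. Averaging the entries gives $\sum_jc_j\le2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the vectors of mean zero. Pair the identity first with $S$ and then with $\Pi^{\otimes k}S$, use (7), and take expectations:
$$\rho^kN^k\le2\alpha^k\,\mathbb E\,\nu(S),\qquad\rho^k(N-1)^k\le2(\alpha')^k\,\mathbb E\,\nu(S).$$

Taking $k$th roots and letting $k\to\infty$ gives $\rho N\le\alpha$ and $\rho(N-1)\le\alpha'$. Since $\rho^2/(1-\rho^2)=\sigma(\gamma)^2/4$, these imply
$$\Gamma\ge\frac{(N-1)\,\sigma(\gamma)^2}4,\qquad\sigma(\Gamma)\ge\frac{2\rho(N-1)}{\sqrt N}\ge\rho\sqrt N .$$

**Step 3: The two ranges of $\gamma$.** If $\gamma\le9$, then $\rho=\sigma(\gamma)\sqrt\gamma/(\gamma+1)\ge0.3\,\sigma(\gamma)$, and the second inequality suffices. If $\gamma>9$, then $\Gamma>9$, and the first gives
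$$\sigma(\Gamma)=\Big(1-\frac1\Gamma\Big)\sqrt\Gamma\ge\frac89\sqrt{\frac N8}\,\sigma(\gamma)\ge0.3\sqrt N\,\sigma(\gamma).\qquad∎$$
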